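# Exchanging Arguments and Testing Quasi-Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Boolean function is *quasi-symmetric* when permuting the arguments on which it depends never changes its value. The main theorem of Majewski and Pippenger states that, for functions of $n$ arguments, this property can be tested with $O((n/\varepsilon)\log(n/\delta))$ queries, where $\varepsilon$ is the distance parameter and $\delta$ bounds the one-sided error. We give a short, self-contained proof, by means of an adaptive polynomial-time test that makes at most $3n+4\lceil(1/\varepsilon)\ln(2/\delta)\rceil$ queries. The proof rests on one observation: two neighboring points at which a quasi-symmetric function differs reveal, through exchanges of their entries, all the arguments on which it depends. We also note that, if running time is disregarded, a standard counting argument already gives the original query bound.

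## 1. Introduction

Consider a Boolean function $f:\{0,1\}^n\to\{0,1\}$ that we can examine only by querying its values, and ask whether it treats alike all the arguments that matter to it. To make this precise, let $\mathcal J(f)$ be the set of arguments on which $f$ depends. (That is, $j\in\mathcal J(f)$ if $f$ takes different values at some two points that differ only in their $j$-th entries.) We call $f$ *quasi-symmetric* if it is unchanged by every permutation of the arguments in $\mathcal J(f)$.

For $J\subseteq\{1,\ldots,n\}$, write $|x|_J=\sum_{j\in J}x_j$. If $f$ is quasi-symmetric, then $f(x)$ is determined by $|x|_{\mathcal J(f)}$. Conversely, if $g(x)$ is determined by $|x|_J$ for some set $J$, then $g$ is quasi-symmetric. (For then $\mathcal J(g)\subseteq J$, and permuting the arguments in $J$ leaves $g$ unchanged.)

Let $0<\varepsilon<1$ and $0<\delta<1$. We shall call $f$ *$\varepsilon$-far* if every quasi-symmetric function disagrees with it at $\varepsilon 2^n$ or more points. A *test* for quasi-symmetry is a randomized algorithm, whose queries may be adaptive, that (1) always answers `yes` if $f$ is quasi-symmetric, and (2) answers `yes` with probability at most $\delta$ if $f$ is $\varepsilon$-far. Bounds on the number of queries are to hold in every execution.

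The main theorem of Majewski and Pippenger [M, Theorem 4.3] asserts that $O((n/\varepsilon)\log(n/\delta))$ queries suffice for such a test. Their proof estimates $\mathcal J(f)$ one argument at a time, using constancy tests and binary searches. It then applies a symmetry test to random restrictions of $f$, and controls the effect of the missed arguments with the triangle inequality and Markov's inequality. Their algorithm runs in polynomial time, and it accompanies each `no` with a *witness*, a set of points on which no quasi-symmetric function agrees with $f$.

(In the arXiv version, the estimate needs a small correction: the values of the arguments already found should be redrawn for each pair of queries, rather than once for each constancy test. As printed, the test accepts the $\frac14$-far function $x_1\wedge\neg x_2$ with probability at least $\frac12$, whatever $\delta$ may be.)

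We shall not need an estimate of $\mathcal J(f)$ that is valid for arbitrary functions, and we shall not give one. It is enough to find $\mathcal J(f)$ when $f$ is quasi-symmetric, because an $\varepsilon$-far function is far from every quasi-symmetric function with which we might compare it. In Section 2, we shall find this set exactly, starting from any point at which $f$ differs from its value at $\mathbf 0=(0,\ldots,0)$. In Section 3, we shall deduce the theorem with a smaller query bound, retaining both the polynomial running time and the witnesses. These two sections contain the whole proof, and they use no outside result.

The plan of constructing a candidate function and then checking it at random points is the reduction of testing to proper learning, due to Goldreich, Goldwasser and Ron [G, Proposition 3.1.1]. Walking between two points to find one relevant argument is a standard device, and it appears in [M] as a binary search. Quasi-symmetric functions were studied in learning theory by Blum, Chalasani and Jackson [B1], who called them "embedded symmetric concepts". The observation in Section 2 may well be implicit in that line of work; our contribution is the proof of the testing theorem built on it.

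In Section 4, we shall record for comparison a second proof, by the "Occam's razor" argument of Blumer, Ehrenfeucht, Haussler and Warmuth [B2]. The use of that argument in testing is well known (see Alon, Hod and Weinstein [A, Proposition 5 and Fact 6]), though we have not seen it applied to quasi-symmetry. For the bare query bound it is shorter even than our main proof. Its test, however, searches through exponentially many functions, and its bound has a term of order $n/\varepsilon$ where ours has $3n$.

## 2. Determining Dependence

In this section, we shall use one argument on which a quasi-symmetric function depends to identify all the others.

*Exchange Procedure:*

(0) The input is a function $f$ and a point $z$, whose values $f(z)$ and $f(\mathbf 0)$ are known and unequal.

(1) Change the $1$s of $z$ to $0$s one at a time, querying $f$ after each change, until the value of $f$ changes. Let $u$ and $v$ be the last two points visited, and let $i$ be the one position in which they differ.

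(2) For $1\le j\le n$, form $u^j$ and $v^j$ from $u$ and $v$ by exchanging the $i$-th and $j$-th entries of each (so that $u^i=u$ and $v^i=v$). Query $f(u^j)$ and $f(v^j)$.

(3) Return $J=\{j: f(u^j)\ne f(v^j)\}$.

Step (1) succeeds for every $f$, since the walk leads from $z$ to $\mathbf 0$. It gives $f(u)\ne f(v)$, and hence $i\in\mathcal J(f)$.

Now let $f$ be quasi-symmetric. If $j\notin\mathcal J(f)$, then $f(u^j)=f(v^j)$, because $u^j$ and $v^j$ differ only in position $j$. If $j\in\mathcal J(f)$, then exchanging the arguments $i$ and $j$ leaves $f$ unchanged, so that

$$f(u^j)=f(u)\ne f(v)=f(v^j).$$

Thus $J=\mathcal J(f)$, and we arrive at our only lemma.

*Lemma 2.1:* Given any $f$ and a point $z$ with $f(z)\ne f(\mathbf 0)$, the exchange procedure makes at most $3n$ queries. If $f$ is quasi-symmetric, it returns $\mathcal J(f)$.

*Proof:* Only the count remains. Step (1) makes at most $n$ queries, and step (2) makes $2n$. ∎

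## 3. Testing Quasi-Symmetry

In this section, we shall compare the value of $f$ at a random point with its value at a sorted version of that point. Let $s_J(x)$ be the point that has $1$s in the first $|x|_J$ positions of $J$, and $0$s everywhere else. In particular, $s_\emptyset(x)=\mathbf 0$.

*Quasi-Symmetry Test, Basic Step:*

(0) The input is a function $f$ and a set $J$.

(1) Draw $x$ uniformly from $\{0,1\}^n$, independently of all earlier draws.

(2) Query $f(x)$ and $f(s_J(x))$. Answer `yes` if they agree, and `no` if they do not.

If $f$ is quasi-symmetric and $J=\mathcal J(f)$, the basic step always answers `yes`, since $|s_J(x)|_J=|x|_J$. On the other hand, for *every* $f$ and $J$, the function $x\mapsto f(s_J(x))$ is quasi-symmetric, since its value is determined by $|x|_J$. So if $f$ is $\varepsilon$-far, the basic step answers `no` with probability at least $\varepsilon$, whatever set $J$ it is given.

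*Quasi-Symmetry Test:*

(0) The input is $f$, $\varepsilon$ and $\delta$. If $n\le1$, answer `yes` (every such function is quasi-symmetric). Otherwise put

$$k=\left\lceil\frac1\varepsilon\ln\frac2\delta\right\rceil.$$

(1) Run the basic step $k$ times with the empty set. If every run answers `yes`, answer `yes` and stop.

(2) Otherwise, some run has found a point $z$ with $f(z)\ne f(\mathbf 0)$. Apply the exchange procedure to $z$, obtaining a set $J$.

(3) Run the basic step $k$ times with $J$. Answer `yes` if every run does, and `no` otherwise.

A quasi-symmetric function is either accepted in step (1) or, by Lemma 2.1, reaches step (3) with $J=\mathcal J(f)$ and is accepted there. An $\varepsilon$-far function is accepted in step (1) with probability at most $(1-\varepsilon)^k\le e^{-\varepsilon k}\le\delta/2$. The same bound holds for step (3), conditioned on any outcome of the earlier steps. Such a function is therefore accepted with probability at most $\delta$. This brings us to the main theorem.

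*Theorem 3.1:* For $0<\varepsilon<1$ and $0<\delta<1$, quasi-symmetry of functions of $n$ arguments can be tested with at most

$$3n+4\left\lceil\frac1\varepsilon\ln\frac2\delta\right\rceil$$

queries. For $n\ge2$ this is $O((n/\varepsilon)\log(n/\delta))$, and for $n\le 1$ no queries are needed.

*Proof:* Steps (1), (2) and (3) make at most $2k$, $3n$ and $2k$ queries, respectively. For $n\ge2$, the asymptotic bound follows from $\varepsilon<1$ and $\ln2\le\ln(2/\delta)\le\ln(n/\delta)$. ∎

Each queried point is obtained by a random draw, a change of one entry, an exchange or a sort. The running time is thus polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.

Each answer `no` also comes with a witness of at most $2n+2$ points: the points $u^j$ and $v^j$ for $1\le j\le n$, together with a pair $x$, $s_J(x)$ on which step (3) found a disagreement. Indeed, a quasi-symmetric function $g$ agreeing with $f$ at all the $u^j$ and $v^j$ must have $\mathcal J(g)=J$, by the argument of Section 2. Hence $g(x)=g(s_J(x))$, whereas $f(x)\ne f(s_J(x))$.

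## 4. Counting Quasi-Symmetric Functions

In this section, which is independent of the preceding two, we shall disregard running time. A quasi-symmetric function is specified by a set $J$ and by one value for each of the at most $n+1$ possible weights $|x|_J$. There are thus at most $2^n\cdot2^{n+1}=2^{2n+1}$ such functions.

*Counting Test:*

(1) Query $f$ at $m=\lceil(1/\varepsilon)\ln(2^{2n+1}/\delta)\rceil$ independent, uniformly distributed points.

(2) Answer `yes` if some quasi-symmetric function agrees with $f$ at all of them, and `no` otherwise.

A quasi-symmetric $f$ agrees with itself, and so is accepted. If $f$ is $\varepsilon$-far, each quasi-symmetric function agrees with it at all $m$ points with probability at most $e^{-\varepsilon m}$. Hence $f$ is accepted with probability at most $2^{2n+1}e^{-\varepsilon m}\le\delta$. This proves the following proposition, whose bound is again $O((n/\varepsilon)\log(n/\delta))$ for $n\ge2$.

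*Proposition 4.1:* With no restriction on running time, quasi-symmetry can be tested with $\lceil((2n+1)\ln2+\ln(1/\delta))/\varepsilon\rceil$ non-adaptive queries.

## 5. Acknowledgments

The problem, the term "quasi-symmetric" and the theorem reproved here are due to Krzysztof Majewski and Nicholas Pippenger.

## 6. References

[A] N. Alon, R. Hod and A. Weinstein, "On Active and Passive Testing", arXiv:1307.7364, 2013.

[B1] A. Blum, P. Chalasani and J. Jackson, "On Learning Embedded Symmetric Concepts", *Proc. ACM Conf. on Computational Learning Theory*, 6 (1993) 337–346.

[B2] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, "Occam's Razor", *Information Processing Letters*, 24 (1987) 377–380.

[G] O. Goldreich, S. Goldwasser and D. Ron, "Property Testing and Its Connection to Learning and Approximation", *J. ACM*, 45 (1998) 653–750.

[M] K. Majewski and N. Pippenger, "Attribute Estimation and Testing Quasi-Symmetry", arXiv:0708.2105, 2007.
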